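# Hedge on a continuum has critical dimension two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with Lipschitz losses on a compact set $S\subset\mathbb R^n$, with a known horizon $T$ and a loss sequence fixed in advance. The Hedge algorithm with a uniform prior has regret $O(\sqrt{T\log T})$, while the minimax regret is of order $\sqrt T$. We ask whether a better prior and better learning rates can close this gap, and find that the answer changes at dimension two.

If $S$ has positive two-dimensional Hausdorff measure, the regret is $\Omega(\sqrt{T\log T})$ for every deterministic prior, even one that depends on $T$. This holds for all adaptive or random learning rates, and more generally whenever the density with respect to the prior is a non-increasing function of the cumulative loss. On balls and cubes with $n\ge2$, the factor $\sqrt n$ in the known bound is also necessary for large $T$.

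If $S$ has upper box dimension less than two, Hedge with a suitable horizon-dependent prior and adaptive random learning rates has expected regret $O(\sqrt T)$. On an interval, an exponential prior and a single random learning rate suffice.

## 1 Introduction

Let $S\subset\mathbb R^n$ be compact. On iteration $t\le T$, a decision maker picks a distribution $\pi^{(t)}$ on $S$ and then observes a loss function $\ell^{(t)}$. With $\mathcal L^{(t)}=\sum_{\tau\le t}\ell^{(\tau)}$, the regret is
$$R^{(T)}=\sum_{t=1}^T\mathbb E_{s\sim\pi^{(t)}}[\ell^{(t)}(s)]-\min_{s\in S}\mathcal L^{(T)}(s).$$
Throughout, $S$ has diameter $1$, and the losses are $1$-Lipschitz with values in $[0,1]$. For diameter $D$, Lipschitz constant $L$ and range $[0,M]$, multiply the lower bounds by $\min(M,LD)$ and the upper bounds by $LD$. The *worst-case regret* of an algorithm is the supremum of $\mathbb ER^{(T)}$ over fixed loss sequences.

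Hedge with prior $\mu$ plays $\pi^{(t)}(ds)\propto\exp(-\eta_t\mathcal L^{(t-1)}(s))\,\mu(ds)$. Krichene [2014] and Krichene et al. [2015] bound its regret by $O(\sqrt{nT\log T})$ on uniformly fat sets; see also Maillard and Munos [2010]. Krichene [2014] obtains the same rate from a finite cover, proposes dual averaging as a generalization, and asks whether the dependence on $n$ can be reduced. The following class covers Hedge with any prior, including a prior on a finite cover. It also covers dual averaging with $f$-divergence regularizers [Krichene, 2015].

**Definition 1** (Monotone algorithms). Let $\mu$ be a Borel probability measure on $S$. It may depend on $T$, but is not random and does not change during play. An algorithm is *monotone with prior $\mu$* if
$$\pi^{(t)}(ds)=\varphi_t\big(\mathcal L^{(t-1)}(s)\big)\,\mu(ds),$$
where $\varphi_t$ is non-negative and non-increasing. The function $\varphi_t$ may depend on $T$, on the whole history, and on internal randomness.

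Let $\mathcal M_T(S)$ be the infimum of the worst-case regret over all priors and all monotone algorithms. Let $\mathcal H_T(S)$ be the same infimum restricted to Hedge, with adaptive and random rates $\eta_t\ge0$ allowed. Running Hedge on a $T^{-1/2}$-net of at most $(1+2\sqrt T)^n$ points gives [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]
$$\mathcal M_T(S)\le\mathcal H_T(S)\le\big(\tfrac12+o(1)\big)\sqrt{nT\log T}.\tag{1}$$

Balandat et al. [2016] prove an $\Omega(\sqrt T)$ lower bound for all algorithms, and note the remaining factor $\sqrt{\log T}$. Algorithms of other kinds remove that factor, namely recursive weighting [Yang et al., 2018] and following the perturbed leader [Suggala and Netrapalli, 2020]. A lower bound matching (1) must therefore use the form of the algorithm. The closest bounds of this type that we know are those of Gravin et al. [2017]. They treat varying and random learning rates for finitely many experts, with a uniform prior and no Lipschitz constraint.

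| Set $S$ | Prior | Method | Worst-case regret |
|---|---|---|---|
| positive 2-dimensional Hausdorff measure | any | any monotone algorithm | $\Omega(\sqrt{T\log T})$ |
| upper box dimension $<2$ | suitable, depends on $T$ | Hedge, adaptive random rates | $O(\sqrt T)$ |
| $\frac1d$-Hölder curve, $1\le d\le2$ | exponential, depends on $T$ | Hedge, one random rate | $O(\sqrt T(\log T)^{1-1/d})$ |
| $[0,1]$ | independent of $T$ | any monotone algorithm | $\omega(\sqrt T)$ |

Table 1: The bounds proved in this paper.

In Section 2, we bound the regret from below in terms of sequences of sets with decreasing prior mass. In Section 3, we show that in dimension at least two, every prior admits a sequence that forces regret $\Omega(\sqrt{T\log T})$. In Section 4, we construct priors that do better below dimension two.

## 2 A lower bound from chains of sets

We write $D(E)$ for the diameter of $E$, and $B(p,x)$ for the closed ball in $S$ with center $p$ and radius $x$. Let
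$$r=T^{-1/5},\qquad E^+=\{s\in S:\operatorname{dist}(s,E)\le r\}.$$

**Definition 2** (Chains). A *chain* for $\mu$ is a sequence of non-empty closed sets $E_1,\dots,E_N\subset S$ with $\mu(E_{k+1}^+)\le\mu(E_k)/5$ for all $k<N$.

A monotone algorithm cannot favor a light set while a heavy set has no larger cumulative loss. The adversary can therefore lower the light set to the level of the heavy one, and the algorithm gains little from it. In effect, the algorithm has to compete with a comparator that moves along the chain.

**Lemma 1** (Regret along a chain). *Let $E_1,\dots,E_N$ be a chain for $\mu$. Let $q$ and $H\le T^{1/20}$ be positive integers, and suppose that*
$$\mathcal K=\{k\in\{1,\dots,N\}^H:\ k_{h+1}\ge k_h+q\text{ for all }h<H\}$$
*is non-empty. For $h\le H$, let $f_h:S\to[0,\Delta_h]$ be $1$-Lipschitz, with $\Delta_h\le1$. Let $\zeta_h$ be a sum of $\tau_h$ uniform random signs, all independent, where $\sum_h\tau_h\le T/2$. Put*
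$$Y=-\min_{k\in\mathcal K}\sum_{h=1}^H\max_{E_{k_h}}(\zeta_hf_h),\qquad\delta=\frac{5^{1-q}}4.$$
*If $T$ exceeds an absolute constant, every monotone algorithm with prior $\mu$ has worst-case regret at least*
$$\mathbb EY-\delta\sum_{h=1}^H\Delta_h\,\mathbb E|\zeta_h|-T^{9/20}.$$

*Proof.* Adding a constant to a loss affects neither the regret nor the form in Definition 1. We may thus use any $1$-Lipschitz function as a loss, since subtracting its minimum puts its values in $[0,1]$.

Let $\xi_h=\zeta_hf_h$, $X_h=\sum_{i\le h}|\zeta_i|$ and $A=\lceil T^{4/5}\rceil$. With $\min\emptyset=\infty$, define
$$a_1(l)=0,\qquad a_{h+1}(l)=\min_{k\le l-q}\Big(a_h(k)+\max_{E_k}\xi_h\Big),$$
$$\Lambda_h(s)=\min_l\big(a_h(l)+A\operatorname{dist}(s,E_l)\big).$$
For $h\le H$, the function $\Lambda_h$ is finite and $A$-Lipschitz. Each $a_h$ is non-increasing in $l$, so
$$a_{h+1}\ge a_h+\min_S\xi_h,\qquad\Lambda_{h+1}\ge\Lambda_h+\min_S\xi_h.\tag{2}$$

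*The losses.* The adversary plays $H$ stages, followed by zero losses. Let $F_h$ be the cumulative loss at the start of stage $h$. The stage has two parts.

1. Play $\tau_h$ rounds of $\pm f_h$ with independent uniform signs. The cumulative loss becomes $G_h=F_h+\xi_h$.
2. If $h<H$ and $X_h\le T^{3/5}$, let $\psi_h=(G_h-\Lambda_{h+1})_+$ and play $3A$ rounds of $-\psi_h/(3A)$. This gives $F_{h+1}=\min(G_h,\Lambda_{h+1})$. Otherwise skip this part.

The stages take at most $T/2+3AH\le T$ rounds. By induction, $G_h$ is $(A+X_h)$-Lipschitz and
$$G_h\le\sum_{i\le h}\max_S\xi_i.\tag{3}$$
Suppose part 2 is played in stage $h$. Then $X_h\le A$, so $\psi_h$ is $3A$-Lipschitz and the losses are admissible. Part 2 was also played in all earlier stages, so $F_h\le\Lambda_h$. By (2),
$$0\le\psi_h\le\max_S\xi_h-\min_S\xi_h\le\Delta_h|\zeta_h|.\tag{4}$$

*The loss of the algorithm.* Its expected loss in part 1 is zero. Consider a round $t$ of part 2, and let $F=\mathcal L^{(t-1)}$. Then $\min(G_h,\Lambda_{h+1})\le F\le G_h$. We claim that for every downward closed set $I\subset\mathbb R$,
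$$\mu(F\in I,\ \psi_h>0)\le\delta\,\mu(F\in I).\tag{5}$$

Suppose $F(s)\in I$ and $\psi_h(s)>0$, and let $l$ attain the minimum in $\Lambda_{h+1}(s)$. Then $a_{h+1}(l)\le\Lambda_{h+1}(s)\le F(s)$, so $a_{h+1}(l)\in I$. By (2) and (3),
$$A\operatorname{dist}(s,E_l)\le G_h(s)-a_{h+1}(l)\le\sum_{i\le h}\big(\max_S\xi_i-\min_S\xi_i\big)\le X_h\le Ar,$$
so $s\in E_l^+$. Let $k$ be the least index with $a_h(k)+\max_{E_k}\xi_h\in I$. Since $a_{h+1}(l)\in I$, this index exists and $l\ge k+q$. It does not depend on $s$, so the left side of (5) is at most
$$\sum_{l\ge k+q}\mu(E_l^+)\le\delta\,\mu(E_k).$$
On $E_k$ we have $F\le G_h\le\Lambda_h+\xi_h\le a_h(k)+\max_{E_k}\xi_h$. Hence $E_k\subset\{F\in I\}$, which proves (5).

Apply (5) to $I=\{z:\varphi_t(z)>y\}$ and integrate over $y>0$. This gives $\pi^{(t)}(\psi_h>0)\le\delta$. By (4), the total loss of the algorithm in part 2 of stage $h$ is at least $-\delta\Delta_h|\zeta_h|$.

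*The best action.* If $X_H\le T^{3/5}$, then $F_H\le\Lambda_H$, and
$$\min_S\mathcal L^{(T)}\le\min_k\Big(a_H(k)+\max_{E_k}\xi_H\Big)=-Y.$$
Otherwise, (3) and $|Y|\le X_H$ give $\min_S\mathcal L^{(T)}\le-Y+2X_H$. Finally,
$$2\,\mathbb E\big[X_H\mathbf 1\{X_H>T^{3/5}\}\big]\le2T^{-3/5}\,\mathbb EX_H^2\le2T^{-3/5}H\sum_h\tau_h\le T^{9/20}.$$
This proves the bound on average over the signs. The losses depend only on the signs, so it holds for some fixed sequence. ∎

**Corollary 1** (Chains with long jumps). *Let $E_1,\dots,E_{2H}$ be a chain for $\mu$ with $H\le T^{1/20}$, and let $V=\sum_h\operatorname{dist}(E_{2h-1},E_{2h})^2$. For $T$ as in Lemma 1, every monotone algorithm with prior $\mu$ has worst-case regret at least $\sqrt{TV}/12-T^{9/20}$.*

*Proof.* Assume $V>0$. Take $q=1$, so that $\delta=1/4$, and
$$\Delta_h=\operatorname{dist}(E_{2h-1},E_{2h}),\qquad f_h=\min\big(\operatorname{dist}(\cdot,E_{2h-1}),\Delta_h\big),\qquad\tau_h=\Big\lceil\frac{T\Delta_h^2}{4V}\Big\rceil.$$
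Choose $k_h=2h$ if $\zeta_h<0$, and $k_h=2h-1$ otherwise. This shows that $\mathbb EY\ge\frac12\sum_h\Delta_h\mathbb E|\zeta_h|$. Khintchine's inequality $\mathbb E|\zeta_h|\ge\sqrt{\tau_h/2}$ then gives $\frac14\sum_h\Delta_h\mathbb E|\zeta_h|\ge\sqrt{TV}/(8\sqrt2)$. ∎

Concatenating small random games in this way is familiar from lower bounds for branching experts [Gofer et al., 2013]. Here all actions are available from the start, and it is the prior that keeps the algorithm from using them.

**Corollary 2** (Fixed priors on the interval). *Let $S=[0,1]$. With the uniform prior, monotone algorithms have worst-case regret $\Omega(\sqrt{T\log T})$. With any prior that does not depend on $T$, they have worst-case regret $\omega(\sqrt T)$.*

*Proof.* For the uniform prior, let $E_k$ be the interval of length $10^{-k}$ at the left end of $S$ for odd $k$, and at the right end for even $k$. These sets form a chain as long as $10^{-k}\ge r$, and $V=\Omega(\log T)$.

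Now fix any prior. If a ball $B(p,x)$ with $x>0$ has mass zero, the constant loss $\min(|s-p|,x)$ gives regret $xT$. Otherwise, choose points in $[0,\frac14]$ and $[\frac34,1]$ that are not atoms. For any $H$, choose $2H$ balls of radius at most $1/8$, centered alternately at these points. Take each small enough that its double has at most a fifth of the mass of the preceding ball. For large $T$ they form a chain with $V\ge H/16$. ∎

## 3 Regret in dimension at least two

**Definition 3** (Thickness). The set $S$ is *$(d,\rho)$-thick* if it carries a probability measure $\nu$ with $\nu(W)\le(D(W)/\rho)^d$ for every Borel set $W\subset S$.

By Frostman's lemma, a compact set of positive $d$-dimensional Hausdorff measure is $(d,\rho)$-thick for some $\rho>0$ [Mattila, 1995, Theorem 8.8]. By the isodiametric inequality, a set of positive volume is $(n,\rho)$-thick, where $\rho$ is the diameter of a ball with the same volume. This includes every set that is uniformly fat for the Lebesgue-uniform distribution.

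In this section $S$ is $(d,\rho)$-thick with $d\ge2$. The phrase "for large $T$" refers to a threshold that depends on $n,d,\rho$ and not on the prior. Set
$$w=T^{-1/(40(n+2))},\qquad J=\Big\lfloor\frac d{20}\log_5T\Big\rfloor.$$

### 3.1 The layers of a prior

An arbitrary prior may have atoms, and may vary sharply at every scale. We first extract a simple ordered structure from it.

**Lemma 2** (Layers). *Let $T$ be large, and suppose that $\mu(B(p,r))>0$ for all $p\in S$. There are disjoint Borel subsets of $S$, called cells, and non-empty families of cells $\mathcal Q_1,\dots,\mathcal Q_N$, called layers, with $N\le T^{1/20}$. To each $Q\in\mathcal Q_i$ one can attach a closed set $E_{i,Q}\subset S$ so that:*

*(a) $E_{i,Q}$ meets $Q$, and $D(Q\cup E_{i,Q})\le2w$;*

*(b) $\mu(E_{i',Q'}^+)\le\mu(E_{i,Q})/5$ whenever $i<i'$;*

*(c) each cell belongs to at most $J$ layers, and $\sum_i\nu(W_i)\ge J/3$, where $W_i=\bigcup_{Q\in\mathcal Q_i}Q$.*

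*Proof.* Partition $S$ by a grid of cubes of diameter $w$. For large $T$ there are at most $w^{-n-1}$ pieces. The cells are the pieces of $\nu$-measure at least $w^{n+2}=T^{-1/40}$. There are at most $T^{1/40}$ cells, and their total measure is at least $1-w\ge2/3$.

Let $b=T^{-1/10}$. In each cell $Q$, choose a maximal set $P_Q$ of points at mutual distances greater than $2b$. The balls of radius $2b$ around these points cover $Q$, so for large $T$,
$$|P_Q|\ge T^{-1/40}\big(\rho/(4b)\big)^d\ge T^{d/20}\ge5^J.$$
For $1\le j\le J$, let $m_Q(j,x)$ be the sum of the $5^j$ smallest numbers among $\mu(B(p,x))$, $p\in P_Q$. It is non-decreasing in $x$ and positive for $x\ge r$. Moreover, $m_Q(j+1,x)\ge5m_Q(j,x)$.

Put $x_j=jb/(J+1)$, so that $x_1\ge r$ for large $T$. For each $Q$ and $j<J$, choose an integer power $z_{Q,j}$ of $5$ with
$$m_Q(j,x_{j+1})<z_{Q,j}\le m_Q(j+1,x_{j+1}).\tag{6}$$
These points cut $(0,\infty)$ into at most $JT^{1/40}$ intervals, which we call blocks. Each cut point belongs to the block on its right.

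Fix $Q$ and $j\le J$. The interval $[x_j,x_{j+1}]$ contains $\lfloor T^{1/10}/(J+1)\rfloor>JT^{1/40}$ consecutive steps of length $r$. The monotone function $m_Q(j,\cdot)$ passes each cut point in at most one step. Hence there is a step $[x,x+r]$ for which $m_Q(j,x)$ and $m_Q(j,x+r)$ lie in the same block.

Let $E$ be the union of the balls $B(p,x)$ over the $5^j$ points of $P_Q$ with smallest $\mu(B(p,x+r))$. These balls are disjoint, so
$$m_Q(j,x)\le\mu(E)\le\mu(E^+)\le m_Q(j,x+r).$$
Assign the pair $(Q,E)$ to the block containing these four numbers. Property (a) holds because $w+2b\le2w$. By (6), the $J$ sets built from one cell go to different blocks.

Number the blocks in decreasing order. The sum of $\nu(Q)$ over all assigned pairs is at least $2J/3$, so the blocks of one parity carry at least $J/3$. The blocks of that parity which received a pair, in order, define the layers. This gives (c). Between any two of them lies a whole block $[z,z')$ with $z'\ge5z$, which gives (b). ∎

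By (b), choosing one set from each of any subsequence of layers produces a chain. If the layers have large diameters, Corollary 1 will apply. But the layers may instead be tiny and follow a space-filling curve, and then $V$ can stay bounded. We treat that situation next.

### 3.2 Curves that fill area

We use the majorizing measure theorem [Talagrand, 1987, 2014] in the following form. Let $U\subset\mathbb R^m$ be finite, and let $Z$ be a standard Gaussian vector. There are non-empty sets $U_k\subset U$ with $|U_k|\le2^{2^k}$ such that
$$\max_{u\in U}\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,U_k)\le C\,\mathbb E\max_{u\in U}\langle Z,u\rangle,\tag{7}$$
where $C$ is absolute. The multiscale perturbation in the next proof is modeled on the lower bounds of Dudley [1982] for lower layers and of Shor [1986] for up-right matching.

**Lemma 3** (Gaussian width of time changes). *Let $K\ge1$, $H=2^{K+1}$, and $\varepsilon_k=\frac\rho4(3072\,K2^k)^{-1/d}$. Let $\Gamma:[0,1]\to\mathbb R^n$ be a step function such that*
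$$\operatorname{Leb}\{x:|\Gamma(x)-y|\le\varepsilon\}\le6(4\varepsilon/\rho)^d\qquad\text{for all }y\in\mathbb R^n,\ \varepsilon\ge\varepsilon_{K-1}.\tag{8}$$
*Let $U\subset(\mathbb R^n)^H$ consist of the vectors $(\Gamma(\theta_1),\dots,\Gamma(\theta_H))$ with $\theta_h\in[0,1]$ and $\theta_{h+1}-\theta_h\ge1/(2H)$. Then, for an absolute $c>0$,*
$$\mathbb E\max_{u\in U}\langle Z,u\rangle\ge c\sqrt H\sum_{k=0}^{K-1}2^{k/2}\varepsilon_k.$$

*Proof.* Let $\mathcal D_k$ be the family of dyadic subintervals of $[0,1]$ of length $2^{-k}$. With independent $\omega_I$ uniform on $[-1,1]$, define
$$\theta(x)=x+\frac1{2K}\sum_{k=0}^{K-1}\sum_{I\in\mathcal D_k}\omega_I\operatorname{dist}(x,\mathbb R\setminus I).$$
This map fixes $0$ and $1$ and has slope at least $1/2$. Put $t_h=(h-\frac12)/H$ and $u_h=\Gamma(\theta(t_h))$. Then $u$ is a random element of $U$.

Fix $v\in(\mathbb R^n)^H$ and $k<K$, and condition on all $\omega_I$ with $I\notin\mathcal D_k$. Call $h$ *central* if $t_h$ lies in the middle half of its interval $I\in\mathcal D_k$. Half of the indices in each $I$ are central. For central $h$, the variable $\theta(t_h)$ depends only on $\omega_I$, and is uniform on an interval of length at least $2^{-k}/(4K)$. By (8),
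$$\mathbb P(|u_h-v_h|\le\varepsilon_k)\le4K2^k\cdot6(4\varepsilon_k/\rho)^d=\frac1{128}.$$

Call $I$ *bad* if $|u_h-v_h|\le\varepsilon_k$ for at least half of its central indices. By Markov's inequality this has probability at most $1/64$, and these events are independent. So at least half of the intervals are bad with probability at most $2^{2^k}64^{-2^k/2}=4^{-2^k}$. Outside that event, more than $H/8$ indices satisfy $|u_h-v_h|>\varepsilon_k$. Hence
$$\mathbb P\big(|u-v|\le\varepsilon_k\sqrt{H/8}\big)\le4^{-2^k}.$$
A union bound over $v\in U_k$ gives $\mathbb E\operatorname{dist}(u,U_k)\ge\frac12\varepsilon_k\sqrt{H/8}$. We conclude by bounding the maximum on the left of (7) from below by the expectation over $u$. ∎

### 3.3 On thick sets

**Theorem 1** (Lower bound for every prior). *Let $S\subset\mathbb R^n$ be $(d,\rho)$-thick with $d\ge2$. For large $T$,*
$$\mathcal M_T(S)\ge\begin{cases}10^{-3}\rho\sqrt{d\,T\log T}&\text{if }d>2,\\ c\,n^{-3/2}\rho\sqrt{T\log T}&\text{if }d=2,\end{cases}$$
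*where $c>0$ is absolute.*

*Proof.* Fix a prior $\mu$. If some $B(p,r)$ has mass zero, the constant loss $\min(|s-p|,r)$ gives regret $T^{4/5}$. Otherwise apply Lemma 2. Call layer $i$ *wide* if $D(W_i)\ge20w$, and *narrow* if not. By (c), the layers of one type satisfy $\sum\nu(W_i)\ge J/6$.

*Case 1: the wide layers do.* Drop one wide layer if their number is odd, and group the rest into consecutive pairs. Consider a pair with unions $W$ and $W'$, named so that $D:=D(W)\ge D(W')$. Choose $p'\in W'$, and then $p\in W$ with $|p-p'|\ge D/2-w$. By (a), the sets attached in these two layers to the cells of $p$ and $p'$ are at distance at least $D/2-5w\ge D/4$.

Since $d\ge2$,
$$D(W)^2\ge\rho^2\nu(W)^{2/d}\ge\rho^2\nu(W),$$
and likewise for $W'$. The squared distance between the two sets is therefore at least $\rho^2(\nu(W)+\nu(W'))/32$. The chosen sets, in the order of their layers, form a chain with $V\ge\rho^2(J/6-1)/32$. Since $12\sqrt{192\cdot20\log5}<950$, Corollary 1 gives regret at least $10^{-3}\rho\sqrt{d\,T\log T}$ for large $T$.

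*Case 2: the narrow layers do.* Keep only the narrow layers and renumber them in order. Each cell is in at most $J$ layers, so $W=\bigcup_iW_i$ satisfies $\nu(W)\ge1/6$. Choose a set $E_i$ from each layer, and a point $p_i\in E_i\cap W_i$. The sets $E_i$ form a chain.

Divide $[0,1]$ into consecutive, possibly empty, intervals of lengths
$$\nu\Big(W_i\setminus\bigcup_{i'<i}W_{i'}\Big)\Big/\nu(W),$$
and let $\Gamma=p_i$ on the $i$-th interval. For large $T$, each length is at most $6(20w/\rho)^2$. If $\varepsilon\ge20w$ and $|p_i-y|\le\varepsilon$, then all of $W_i$ lies within $2\varepsilon$ of $y$. By thickness, the inequality in (8) holds for all $\varepsilon\ge20w$.

Choose $K$ so that $H=2^{K+1}\in(\frac1{2w},\frac1w]$. For large $T$,
$$\varepsilon_{K-1}\ge\frac\rho4\sqrt{\frac w{3072K}}\ge20w,$$
so Lemma 3 applies. An increment $\theta_{h+1}-\theta_h\ge w/2$ advances the index of the interval by at least $\rho^2/(4800w)-1$. For large $T$ this exceeds $q:=\lceil\log T\rceil$. Thus every $u\in U$ has the form $(p_{k_1},\dots,p_{k_H})$ with $k\in\mathcal K$.

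By subadditivity of the maximum, some coordinate $j\le n$ satisfies
$$\mathbb E\max_{u\in U}\sum_hZ_{h,j}u_{h,j}\ge\frac1n\,\mathbb E\max_{u\in U}\langle Z,u\rangle.$$
Apply Lemma 1 with $f_h(s)=f(s):=s_j-\min_{s'\in S}s'_j$, $\Delta_h=1$ and $\tau_h=\tau:=\lfloor T/(2H)\rfloor$. Since $D(E_i)\le2w$,
$$Y\ge\max_{u\in U}\sum_h(-\zeta_h)f(u_h)-2w\sum_h|\zeta_h|.$$

The $L^1$ Berry–Esseen theorem says that $\zeta_h/\sqrt\tau$ is within Wasserstein distance $C/\sqrt\tau$ of a standard Gaussian [Goldstein, 2010]. We may therefore couple the variables, independently over $h$, so that $\mathbb E|\zeta_h+\sqrt\tau Z_{h,j}|\le C$. The additive constant in $f$ contributes zero in expectation, and so
$$\mathbb EY\ge\frac{\sqrt\tau}n\,\mathbb E\max_{u\in U}\langle Z,u\rangle-CH-2wH\sqrt\tau.$$
The last two terms are $o(\sqrt T)$. Also $\delta\le1/T$ and $\tau H\ge T/4$ for large $T$. Lemmas 1 and 3 now give regret at least
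$$\frac c{2n}\sqrt T\sum_{k=0}^{K-1}2^{k/2}\varepsilon_k-o(\sqrt T).$$
If $d=2$, the sum equals $\frac\rho4\sqrt{K/3072}$, and $K\sim\log_2T/(40(n+2))$. If $d>2$, its last term grows at least as fast as a positive power of $T$. The claimed bound follows in both cases. ∎

**Corollary 3** (Sets of positive volume). *Let $n\ge2$, and suppose that $S$ has the volume of a ball of diameter $\rho>0$. For an absolute $c>0$ and large $T$,*
$$c\rho\sqrt{nT\log T}\le\mathcal M_T(S)\le\mathcal H_T(S)\le\big(\tfrac12+o(1)\big)\sqrt{nT\log T}.$$

This is Theorem 1 with $d=n$, together with (1). For a ball $\rho=1$, and for a cube $\rho\ge\sqrt{2/(\pi e)}$. On these sets, the bound of Krichene [2014] is therefore asymptotically optimal among monotone algorithms, up to a factor independent of $n$.

## 4 Hedge below dimension two

### 4.1 On Hölder curves

On $[0,1]$, the prior $e^{-as}ds$ turns the Hedge density into $\exp\big(-\eta(\mathcal L(s)+as/\eta)\big)$, up to normalization. A random learning rate then acts as a random linear perturbation, as in Suggala and Netrapalli [2020]. We show that $a$ of order $\log^2T$ is enough.

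**Theorem 2** (Hedge with one random learning rate). *Let $S=\gamma([0,1])$, where $|\gamma(x)-\gamma(y)|\le\kappa|x-y|^{1/d}$ and $1\le d\le2$. Put*
$$a=(3\log T)^2,\qquad\eta_0=\frac{a^{(1+1/d)/2}}{3\kappa\sqrt T}.$$
*Let the prior be the image under $\gamma$ of the density $p_0(x)\propto e^{-ax}$ on $[0,1]$. Draw $\eta$ once, with density $1/\eta$ on $[\eta_0,e\eta_0]$. For $T$ large enough, Hedge with constant rate $\eta$ satisfies, on every fixed loss sequence,*
$$\mathbb ER^{(T)}\le12\kappa\sqrt T\,(3\log T)^{1-1/d}.$$
*In particular, its worst-case regret on $[0,1]$ is at most $12\sqrt T$.*

*Proof.* We work with the parameter $x$. Fix $0\le t\le T$ and let $F=\mathcal L^{(t)}\circ\gamma$. The Hedge density is $p_\eta\propto e^{-\Psi}$, where $\Psi(x)$ is $\eta F(x)+ax$ minus its minimum.

For large $T$ we have $\eta\le1$. Both $\Psi$ and $\eta F$ vary by at most $\eta\kappa+aT^{-2}\le1$ on any interval of length $T^{-2}$. With $\lambda=1+2\log T$, it follows that $p_\eta\le e^{\lambda-\Psi}$. Under $p_\eta$, the event $\Psi>\lambda+y$ thus has probability at most $e^{-y}$. Since also $p_0\ge e^{-a}$, for large $T$,
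$$\operatorname{Var}_{p_\eta}(\Psi)\le(\lambda+\sqrt2)^2\le a,\qquad0\le D_{KL}(p_\eta\|p_0)\le\lambda+a\le2a.$$

Differentiation gives $\frac{\partial}{\partial\eta}D_{KL}(p_\eta\|p_0)=\eta\operatorname{Var}_{p_\eta}(F)$. Averaging over the learning rate,
$$\mathbb E\big[\eta^2\operatorname{Var}_{p_\eta}(F)\big]=\int_{\eta_0}^{e\eta_0}\eta\operatorname{Var}_{p_\eta}(F)\,d\eta\le2a.$$
Since $ax$ equals $\Psi-\eta F$ up to a constant, we obtain $\mathbb E\operatorname{Var}_{p_\eta}(x)\le(2a+4a)/a^2=6/a$.

Let $x,x'$ be independent samples from $p_\eta$, given $\eta$. For any fixed $1$-Lipschitz $\ell$, Jensen's inequality gives
$$\mathbb E\operatorname{Var}_{p_\eta}(\ell\circ\gamma)\le\frac{\kappa^2}2\,\mathbb E|x-x'|^{2/d}\le\frac{\kappa^2}2\Big(\frac{12}a\Big)^{1/d}\le6\kappa^2a^{-1/d}.\tag{9}$$

For fixed $\eta\le1$, the inequality $e^z\le1+z+z^2$ for $z\le1$ yields
$$\mathbb E_{\pi^{(t)}}\ell^{(t)}\le-\frac1\eta\log\mathbb E_{\pi^{(t)}}e^{-\eta\ell^{(t)}}+\eta\operatorname{Var}_{\pi^{(t)}}(\ell^{(t)}).$$
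The logarithmic terms sum to $-\eta^{-1}\log\int e^{-\eta\mathcal L^{(T)}\circ\gamma}p_0$. Restricting the integral to an interval of length $T^{-2}$ containing a minimizer bounds this by $\min_S\mathcal L^{(T)}+(a+\lambda)/\eta$. With (9),
$$\mathbb ER^{(T)}\le\frac{2a}{\eta_0}+6e\,\eta_0\kappa^2Ta^{-1/d}=(6+2e)\,\kappa\sqrt T\,a^{(1-1/d)/2}.\qquad∎$$

### 4.2 On sets of box dimension less than two

With adaptive learning rates, the logarithm can be removed entirely below dimension two. Enclose $S$ in a half-open cube of side $2$ and subdivide it dyadically. The cubes of generation $k$ have diameter $r_k=2^{1-k}\sqrt n$. Let $N_k$ be the number of them that meet $S$.

**Theorem 3** (Hedge with adaptive learning rates). *For every $T$,*
$$\mathcal H_T(S)\le3+2^{1+n/2}\sqrt T\sum_{k\ge1}r_{k-1}\sqrt{N_k}.$$
*The series converges if $S$ has upper box dimension less than two.*

*Proof.* We construct a perturbed-leader algorithm [Kalai and Vempala, 2005] whose perturbation is increasing along a fixed order. We then show that Hedge can imitate it.

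*The perturbed leader.* Choose $K\ge1$ with $r_K\le1/T$. Pick one point of $S$ in each cube of generation $K$ that meets $S$, and list these points $s_1,\dots,s_N$ in depth-first order. Let $C_k(j)$ be the cube of generation $k$ containing $s_j$, and let $i_k(j)\in\{1,\dots,N_k\}$ be its rank in the same order. Give each cube $C$ an independent variable $\omega_C$, uniform on $[0,1]$. Define
$$\sigma_k=r_{k-1}\sqrt{2^nT/N_k},\qquad\Phi(j)=\frac jN+\sum_{k=1}^K\sigma_k\big(i_k(j)-\omega_{C_k(j)}\big).$$
Then
$$\Phi(j+1)-\Phi(j)\ge\frac1N,\qquad0\le\Phi\le1+\sum_k\sigma_kN_k.\tag{10}$$

Let $j_t$ be the almost surely unique minimizer of $\Psi_t(j)=\mathcal L^{(t-1)}(s_j)+\Phi(j)$. We have $\ell^{(t)}(s_{j_{t+1}})\le\min\Psi_{t+1}-\min\Psi_t$. Summing over $t$, and using (10) and $Tr_K\le1$,
$$\sum_t\ell^{(t)}(s_{j_{t+1}})\le\min_S\mathcal L^{(T)}+2+\sum_k\sigma_kN_k.\tag{11}$$

Fix $t$ and a cube $C$ of generation $k$, with parent $P$. Let $\mathcal E_C$ be the event that $s_{j_t}\in C$ and $s_{j_{t+1}}\in P\setminus C$. Let $m_{\rm in}$ and $m_{\rm out}$ be the minima of $\Psi_t$ inside and outside $C$. On $\mathcal E_C$,
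$$0\le m_{\rm out}-m_{\rm in}\le\Psi_t(j_{t+1})-\Psi_t(j_t)\le\ell^{(t)}(s_{j_t})-\ell^{(t)}(s_{j_{t+1}})\le r_{k-1}.$$

Moreover, $\mathcal E_C$ implies that the minimizer of $\Psi_{t+1}$ outside $C$ lies in $P$. This last event does not depend on $\omega_C$, and it implies $s_{j_{t+1}}\in P$. Given all variables except $\omega_C$, the value $m_{\rm out}$ is fixed and $m_{\rm in}$ is uniform on an interval of length $\sigma_k$. Hence
$$\mathbb P(\mathcal E_C)\le\frac{r_{k-1}}{\sigma_k}\,\mathbb P(s_{j_{t+1}}\in P).$$
Each parent has at most $2^n$ children, and some $\mathcal E_C$ occurs whenever $j_t\ne j_{t+1}$. Therefore
$$\mathbb E\big[\ell^{(t)}(s_{j_t})-\ell^{(t)}(s_{j_{t+1}})\big]\le2^n\sum_k\frac{r_{k-1}^2}{\sigma_k}.$$
With (11), playing $s_{j_t}$ has expected regret at most $2+2^{1+n/2}\sqrt T\sum_kr_{k-1}\sqrt{N_k}$.

*Imitation by Hedge.* Let $\beta=2NT+2$. Take the deterministic prior $\mu(\{s_j\})\propto\exp(-\beta^j)$ and the learning rate $\eta_t=2N\beta^{j_t}$. Write $j=j_t$, and consider the logarithm of the ratio of the Hedge weights of $s_i$ and $s_j$.

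- If $i<j$, then (10) gives $\mathcal L^{(t-1)}(s_i)\ge\mathcal L^{(t-1)}(s_j)+1/N$. The logarithm is at most $\beta^j-\eta_t/N=-\beta^j$.
- If $i>j$, it is at most $-\beta^{j+1}+\beta^j+\eta_tT=-\beta^j$.

Hedge thus puts mass at most $Ne^{-\beta}\le1/T$ outside $s_{j_t}$, which adds at most $1$ to the regret. ∎

This construction is not meant to be practical. It shows that the dimension assumption in Theorem 1 cannot be lowered, even for Hedge itself.

**Corollary 4** (Critical dimension). *Both $\mathcal M_T(S)$ and $\mathcal H_T(S)$ are $\Theta(\sqrt T)$ if $S$ has upper box dimension less than two. Both are $\Theta(\sqrt{T\log T})$ if $S$ has positive (possibly infinite) two-dimensional Hausdorff measure. The constants depend on $S$.*

*Proof.* Let $p,p'\in S$ be at distance $1$. After shifting into $[0,1]$, the losses $\pm|s-p|$ with independent signs force expected regret at least $\sqrt{T/8}$ on every algorithm. The rest follows from (1) and Theorems 1 and 3. ∎

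## 5 Conclusion

We determined how far a choice of prior and learning rates can improve Hedge for Lipschitz losses. On sets of positive volume in $\mathbb R^n$ with $n\ge2$, which include the Lebesgue uniformly fat sets, the rate $\sqrt{T\log T}$ is optimal among monotone algorithms with a deterministic prior. On sets of upper box dimension less than two, Hedge can attain the minimax rate $\sqrt T$. On the interval, this requires a prior that depends on the horizon.

Three questions remain open. Our results do not cover sets of zero two-dimensional measure for which the series in Theorem 3 diverges. We do not know whether the exponent $1-1/d$ in Theorem 2 is optimal for $1<d<2$ when the learning rates may not depend on the losses. We also do not know whether some prior improves the constant $1/2$ in (1) on the ball in dimension $n\ge2$.

## References

M. Balandat, W. Krichene, C. Tomlin, and A. Bayen. Minimizing regret on reflexive Banach spaces and learning Nash equilibria in continuous zero-sum games. arXiv:1606.01261, 2016.

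N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 61, 1982.

E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

N. Gravin, Y. Peres, and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. *ICALP*, 2017. arXiv:1607.02834.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

W. Krichene. Online learning on a continuum. Manuscript, 2014.

W. Krichene. Dual averaging on compactly-supported distributions and application to no-regret learning on a continuum. arXiv:1504.07720, 2015.

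W. Krichene, M. Balandat, C. Tomlin, and A. Bayen. The Hedge algorithm on a continuum. *ICML*, 2015.

O.-A. Maillard and R. Munos. Online learning in adversarial Lipschitz environments. *ECML PKDD*, 2010.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 1986.

A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020. arXiv:1903.08110.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

L. Yang, L. Deng, M. H. Hajiesmaili, C. Tan, and W. S. Wong. An optimal algorithm for online non-convex learning. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2(2), 2018.
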